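# The Price of Learning to Choose: Minimax Rates for Best-of-N in Bit String Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Somerstep, Raman, Subedi and Sun bound the risk of Best-of-N (BoN) with a learned verifier by $O(dT\log n/(\alpha n))$ for the end token reward and by $O(d\log T\log n/(\alpha n))$ for the 0-1 reward. Here $d$ is the VC dimension of the next token class, $T$ is the response length, $n$ is the number of prompts and $\alpha$ is the coverage of the base model. They ask what happens when $m$ responses are drawn per prompt. We sharpen both bounds and answer this question with matching lower bounds.

If the base model is known, $T$ is replaced by $\log(2K)$, where $K$ is the rank of the target's response among responses with the same answer. The resulting rate is optimal up to a universal constant in every parameter. If the learner sees only the draws, and the base model produces the target's response with probability at least $\beta$, where $\beta\le 1/T$, the optimal statistical error for the end token reward is
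$$\Theta\Big(\frac dn\,\min\Big\{T,\ \log\frac1\beta+\frac1{m\beta}\Big\}\Big).$$

## 1 INTRODUCTION

A language model can be adapted to a task by changing what it generates or by learning which of its generations to keep. Somerstep et al. (2025) compare these options for deterministic generators of bit strings.

**Supervised Fine Tuning:** In supervised fine tuning (SFT), the learner sees complete responses of the target. Somerstep et al. obtain the realizable rate $d\log T/n$, following Joshi et al. (2025). This half of their main theorem has since been settled. Hanneke, Mehalel and Moran (2026) removed the dependence on $T$, Li (2026) proved the optimal rate $d/n$, and Altabaa et al. (2026) attained it by bagging.

**Inference Time Compute:** In BoN, the learner sees graded responses of a base model and trains a verifier (Cobbe et al., 2021). For this half of the theorem, the lower bound of Somerstep et al. concerns constant risk and a uniformly random base model. It does not determine the dependence on the sample size, the number of draws or the quality of the base model.

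### 1.1 Main Question and Motivation

When only the last bit is graded, one reward reveals the correct answer, so further rewards on the same prompt are redundant. Further *responses* can still be informative. Some of them may contain the target's intermediate tokens, although the reward does not say which.

> **Primary Question.** Given $n$ prompts and $m$ graded responses per prompt, what is the smallest risk that BoN can guarantee, and when does it match SFT?

## 2 PROBLEM SET UP AND RESULTS

Let $\Sigma=\{0,1\}$, let $\Sigma'$ be the set of finite bit strings, and let $\circ$ denote concatenation. A next token predictor $f:\Sigma'\to\Sigma$ maps a prompt $x$ to the *trace* $f^{\rm AR}(x)=(y_1,\dots,y_T)$, where $y_t=f(x\circ y_1\cdots y_{t-1})$.

A task consists of a class $\mathcal F$ of VC dimension $d\ge1$, a target $f_*$, a prompt distribution $P_X$ and a base model $\pi_0(\cdot|x)$ on $\Sigma^T$. A known map $\phi$ from $\Sigma^T$ onto a set $A$ extracts the *answer* of a response. We write
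$$z_*(x)=f_*^{\rm AR}(x),\qquad a_*(x)=\phi(z_*(x)),\qquad r_f(x,y)=\mathbf 1\{\phi(y)=\phi(f^{\rm AR}(x))\}.$$

**Example 1.** For the *last-$\ell$ reward*, $\phi$ returns the last $\ell$ bits. The end token reward is the case $\ell=1$, and the 0-1 reward is the case $\ell=T$.

Throughout, $\delta\in(0,1)$ is a failure probability and $\lambda=\log(2/\delta)$. The letters $C,c$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants.

### 2.1 Generation-Verification

1. Draw $x_1,\dots,x_n$ independently from $P_X$. For each $x_i$, draw $m$ independent responses $y_{ij}\sim\pi_0(\cdot|x_i)$ and observe their rewards $r_{f_*}(x_i,y_{ij})$.
2. Fit a verifier $\hat r(x,y)$, which need not lie in $\{r_f:f\in\mathcal F\}$.
3. On a new prompt, draw $N$ responses from $\pi_0$ and return one that maximizes $\hat r$, breaking ties uniformly.

The *risk* $\mathcal E_N(\hat r)$ is one minus the expected reward in step 3.

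We consider two kinds of access. With a *known base model*, step 2 may use $\pi_0$. With *draws only*, it may use the data but has no other access to $\pi_0$. The procedure of Somerstep et al. uses draws only, with $m=1$.

### 2.2 Supervised Fine Tuning

Our benchmark is learning from $n$ pairs $(x_i,z_*(x_i))$ with $f_*\in\mathcal F$. Its optimal risk is of order $\min\{1,(d+\lambda)/n\}$ (Li, 2026).

### 2.3 Summary of Findings

**Definition 1.** The rank of a response among those with the same answer is
$$\operatorname{rk}(x,y)=\big|\{y':\phi(y')=\phi(y),\ \pi_0(y'|x)\ge\pi_0(y|x)\}\big|.$$
Let $P_0(x)$ be the probability that a base response to $x$ has reward one. The following conditions are required on the support of $P_X$. A task has

- *coverage* $\alpha>0$ if $P_0(x)\ge\alpha$;
- *rank* $K$ if $\operatorname{rk}(x,z_*(x))\le K$;
- *trace coverage* $\beta>0$ if $\pi_0(z_*(x)|x)\ge\beta$.

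Every last-$\ell$ task has rank $2^{T-\ell}$, so a bound in terms of rank needs no new assumption. Trace coverage $\beta$ implies rank $\lfloor1/\beta\rfloor$. Put
$$q=\begin{cases}1&\text{if }|A|=2,\\ 1-(1-\alpha)^m&\text{otherwise.}\end{cases}$$

The *minimax risk* is the smallest risk that can be guaranteed with probability $1-\delta$ over all tasks with the stated parameters, by a learner that knows $\mathcal F$ and these parameters. In the next two statements, $f_*\in\mathcal F$, $\alpha\le1/2$ and $\delta\le1/14$.

**Theorem 1 (Informal, known base model).** For the last-$\ell$ reward, coverage $\alpha$ and rank $K\le2^{T-\ell}$, the minimax risk is of order
$$(1-\alpha)^N+\min\Big\{1,\ \frac{d\log(2K)+\lambda}{nq}\Big\}.$$
The learner need not know $K$. When $K=2^{T-\ell}$, draws alone suffice.

**Theorem 2 (Informal, draws only).** For the end token reward, coverage $\alpha$, trace coverage $\beta\le\min\{\alpha,1/T\}$ and constant $\delta$, the minimax risk is of order
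$$(1-\alpha)^N+\min\Big\{1,\ \frac dn\min\Big\{T,\ \log\frac1\beta+\frac1{m\beta}\Big\}\Big\}.$$

The formal versions are in Sections 3 and 4. The latter also gives the exact dependence on $\delta$.

The table compares upper bounds at constant confidence, with $N$ large enough that $(1-\alpha)^N\le1/n$.

| Setting | Somerstep et al. ($m=1$) | This paper (every $m$) |
|---|---|---|
| 0-1 reward | $\frac{d\log T\log n}{\alpha n}$ | $\frac{d}{n\min\{1,m\alpha\}}$ |
| Last-$\ell$ reward, $1<\ell<T$ | no explicit rate | $\frac{d(T-\ell+1)}{n\min\{1,m\alpha\}}$ |
| End token, known base model | $\frac{dT\log n}{\alpha n}$ | $\frac{d\log(2K)}{n}$ |
| End token, draws only | $\frac{dT\log n}{\alpha n}$ | $\frac dn\min\{T,\log\frac{2T}\beta+\frac1{m\beta}\}$ |

> **Answer (Known base model).** At constant confidence, BoN needs $\Theta(\log(2K)/q)$ times as many prompts as SFT in the worst case. Response length matters only through the rank.

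> **Answer (Draws only).** For the end token reward and $\beta\le1/T$, the corresponding factor is $\Theta(\min\{T,\log(1/\beta)+1/(m\beta)\})$.

### 2.4 Practical implication of findings

These statements concern worst-case rates at constant confidence.

- With the 0-1 reward, additional draws are as useful as additional prompts until $m\approx1/\alpha$.
- With the end token reward and $2^{-T}\le\beta\le1/T$, additional draws begin to help at $m\approx1/(\beta T)$. They stop helping at $m\approx1/(\beta\log(1/\beta))$, when the target's trace may still be absent from most training prompts.
- The fitting rule matters. Empirical risk minimization on the rewards can lose a factor of $T$ (Proposition 8).

### 2.5 Related Work

Besides Somerstep et al., the closest work is Rajaraman et al. (2026), on fine-tuning a reference model with an outcome verifier. Under sequence-level coverage, they reach error $\varepsilon$ with $\widetilde O(d/(\beta\varepsilon))$ generated responses, or with $\widetilde O(d/\beta+d/\varepsilon)$ by choosing adaptively where to generate. The observation that trace coverage removes the linear dependence on $T$ is therefore already in their work. We determine the tradeoff between prompts and draws for every $m$, with no hidden logarithms and with matching lower bounds. In particular, the factor $\min\{T,\log(1/\beta)\}$ in the number of prompts cannot be removed.

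Two endpoints of the upper bound in Theorem 1 follow quickly from earlier results. The case $\ell=1$, $K=2^{T-1}$ follows from the VC bound of Joshi et al. (2025) and the learner of Hanneke (2016). The case $K=1$ follows from Li (2026). Our argument covers all ranks and all answer maps, with no dependence on $T$ or on the number of answers. Huang et al. (2025) study a different question, the performance of BoN for a given imperfect reward model.

We use the spanning method of Hanneke, Meng, Moran and Shaeiri (2026), Pabbaraju (2026) and Li (2026). Our hard class is a variant of the end-to-end construction of Joshi et al. Other borrowed ideas are credited where they are used.

## 3 ANALYSIS OF BoN WITH A KNOWN BASE MODEL

Let $q(x)=1$ if $|A|=2$, and let $q(x)=1-(1-P_0(x))^m$ otherwise. Under coverage $\alpha$ we have $q(x)\ge q$. Define
$$\eta(f,K)=\mathbb E_{x\sim P_X}\Big[q(x)\,\mathbf 1\big\{\phi(f^{\rm AR}(x))\ne a_*(x)\ \text{ or }\ \operatorname{rk}(x,f^{\rm AR}(x))>K\big\}\Big].$$
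Our upper bound allows both realizability and the rank condition to fail.

**Theorem 3.** For every $\mathcal F$, $\phi$ and $\pi_0$ there is a learner with the following guarantee. For every $P_X$ and $f_*$ with coverage $\alpha$, with probability at least $1-\delta$, for all $N$,
$$\mathcal E_N(\hat r)\le(1-\alpha)^N+\frac Cq\inf_{f\in\mathcal F,\ K\ge1}\Big[\eta(f,K)+\frac{d\log(2K)+\lambda}{n}\Big].$$
With draws only, the same bound holds with $K$ fixed to $K_\phi=\max_a|\phi^{-1}(a)|$.

For a realizable task of rank $K$ we have $\eta(f_*,K)=0$, which gives the upper bound in Theorem 1.

The main step is Lemma 13. It shows that merging at most $K$ traces into each answer increases the complexity of the class by a factor $O(\log(2K))$, however many answers there are.

The theorem also improves the agnostic BoN bound of Somerstep et al. Their limiting risk is of order $(\kappa/\alpha)\log(\alpha/\kappa)$ for small $\kappa/\alpha$, where
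$$\kappa=\inf_{f\in\mathcal F}\Pr_{x\sim P_X,\ y\sim\pi_0(\cdot|x)}[r_f(x,y)\ne r_{f_*}(x,y)].$$

**Corollary 4.** With draws only and coverage $\alpha$, with probability at least $1-\delta$,
$$\mathcal E_N(\hat r)\le(1-\alpha)^N+C\Big[\frac\kappa\alpha+\frac{d\log(2K_\phi)+\lambda}{nq}\Big].$$

No learner improves on the realizable case of Theorem 3.

**Theorem 5.** Let $d,n,m,N\ge1$, $1\le\ell\le T$, $1\le K\le2^{T-\ell}$, $0<\alpha\le1/2$ and $\delta\le1/14$. There are a class $\mathcal F$ of VC dimension $d$, a distribution $P_X$ and a base model $\pi_0$ such that every $f_*\in\mathcal F$ has coverage $\alpha$ and rank $K$ for the last-$\ell$ reward. For every learner, even one that knows $P_X$ and $\pi_0$, some $f_*\in\mathcal F$ gives
$$\mathcal E_N(\hat r)\ge c\Big[(1-\alpha)^N+\min\Big\{1,\frac{d\log(2K)+\lambda}{nq}\Big\}\Big]$$
with probability greater than $\delta$.

## 4 BoN WITH DRAWS ONLY

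### 4.1 Rate of convergence for the end token reward

When $m\ll1/\beta$, the learner cannot estimate ranks. A few training prompts come with the target's trace, but it is mixed with other correct responses, which may be arbitrary.

**Theorem 6.** Consider the end token reward, with $f_*\in\mathcal F$, coverage $\alpha$ and trace coverage $\beta$. There is a draws-only learner, given $\beta$ and $\delta$, such that with probability at least $1-\delta$, for all $N$,
$$\mathcal E_N(\hat r)\le(1-\alpha)^N+\frac Cn\Big[\lambda+\min\Big\{dT,\ d\log\frac{2T}\beta+\frac{d+\lambda}{m\beta}\Big\}\Big].$$

The learner first fits the answers alone. On a second sample, this predictor makes only $O(dT+\lambda)$ mistakes. The learner enumerates which draws could be the target's on those prompts, and trains one trace predictor for each possibility. A third sample determines where these predictors should override the first one. Enumerating only on the mistakes avoids a factor $\log n$.

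**Theorem 7.** Let $d,T,n,m,N\ge1$, $0<\beta\le\alpha\le1/2$ and $\delta\le1/14$. There are a class $\mathcal F$ of VC dimension $d$ and a distribution $P_X$ with the following property. For every draws-only learner, some $f_*\in\mathcal F$ and $\pi_0$ with coverage $\alpha$ and trace coverage $\beta$ give, for the end token reward,
$$\mathcal E_N(\hat r)\ge c\Big[(1-\alpha)^N+\min\Big\{1,\ \frac1n\Big(\lambda+\min\Big\{dT,\ d\log\frac1\beta+\frac{d+\lambda}{m\beta}\Big\}\Big)\Big\}\Big]$$
with probability greater than $\delta$.

If $\beta\le\min\{1/2,1/T\}$, then $\log(2T/\beta)\le3\log(1/\beta)$. Theorems 6 and 7 then match, which proves Theorem 2.

These gains require a different fitting rule from that of Somerstep et al.

**Proposition 8.** For all $d,T,n$ there is a realizable end token task with $K=1$ and $\alpha=\beta=1/2$ on which empirical risk minimization over $\{r_f:f\in\mathcal F\}$, with uniform tie breaking, has expected risk at least $c\min\{1,dT/n\}$ for all $m$ and $N$.

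On this task, Theorem 3 gives statistical error $O((d+\lambda)/n)$. Theorem 6 gives $O((d\log(2T)+\lambda)/n)$ from one draw per prompt.

### 4.2 General binary rewards

For rewards that are not defined by an answer map, the dependence on $m$ follows by a short reduction to Altabaa et al. (2026).

**Proposition 9.** Suppose the true reward lies in a binary class $\mathcal R$ of VC dimension $D\ge1$ and has coverage $\alpha$. There is a draws-only learner such that, with probability at least $1-\delta$,
$$\mathcal E_N(\hat r)\le(1-\alpha)^N+\frac{C(D+\lambda)}{n\,(1-(1-\alpha)^m)}.$$

For $\alpha\le1/2$ and $T\ge2$ this is optimal. The instance of Theorem 5 with $\ell=T$ and $K=1$ has a reward class of VC dimension $d$.

## 5 DISCUSSION AND LIMITATIONS

The factor $T$ between BoN and SFT is the largest value of a quantity that measures how well the base model anticipates the target's trace. Three questions remain.

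1. When $\beta>1/T$, Theorems 6 and 7 can differ by an additive $O(d\log(2T)/n)$. We do not know whether this term is needed with draws only.
2. The learners in Theorems 3 and 6 are improper and computationally inefficient. Can the same rates be attained with few calls to an optimization oracle for $\mathcal F$?
3. Our lower bounds are worst-case over classes and base models. What determines the rate for a fixed pair?

## A PRELIMINARIES

We use Hall's marriage theorem and Sauer's lemma. The latter says that a binary class of VC dimension $d$ has at most $\sum_{j\le d}\binom uj$ restrictions to $u$ points. This sum is at most $(eu/d)^d$ for $u\ge d$, and at most $(e(1+u/d))^d$ for all $u$. We also use
$$\log_2(et)\le t/2+2\qquad(t>0).\tag{1}$$
If $X$ is binomial, then $\mathbb Ee^X\le e^{2\mathbb EX}$, so for $\rho\in(0,1)$,
$$\Pr[X>2\,\mathbb EX+\log(1/\rho)]\le\rho.\tag{2}$$

### A.1 Degree and Pseudo-cubes

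Let $I$ and $A$ be finite sets and let $V\subseteq A^I$. Write $V_S$ for the projection of $V$ to $S\subseteq I$.

A *$D$-junta* is a real function that depends on at most $D$ coordinates. Let $\deg V$ be the least $D\ge0$ such that the $D$-juntas span all real functions on $V$. Passing to a subset of $V$ cannot increase the degree. Counting dimensions gives
$$|V|\le\sum_{|S|\le D}|V_S|\qquad\text{whenever }\deg V\le D.\tag{3}$$

For a class $\mathcal H$ of partial functions into $A$ (Alon et al., 2021), let $\mathcal H|_I$ consist of the restrictions of those members that are defined on all of $I$. Put $\deg\mathcal H=\sup_I\deg(\mathcal H|_I)$, over finite $I$.

A nonempty $W\subseteq A^I$ is a *pseudo-cube* if, for each $w\in W$ and $i\in I$, some member of $W$ differs from $w$ exactly at $i$ (Daniely and Shalev-Shwartz, 2014). Its *dimension* is $|I|$. A binary pseudo-cube is the whole cube.

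Part (a) of the next lemma is a form of the spanning lemma of Hanneke, Meng, Moran and Shaeiri (2026). Part (b) is the real-valued version of a theorem of Li (2026).

**Lemma 10.**

(a) If $\deg V>D$, then $V_S$ contains a pseudo-cube for some $S$ with $|S|>D$. In particular, the degree of a binary class is at most its VC dimension.

(b) The class $\mathcal F^{\rm AR}=\{f^{\rm AR}:f\in\mathcal F\}$, with label set $\Sigma^T$, has degree at most $d$.

*Proof.* Regard each label as a word, of length one in (a) and of length $T$ in (b). In (b), take $V=\mathcal F^{\rm AR}|_I$ and $D=d$.

Suppose $\deg V>D$. Then some nonzero $\mu:V\to\mathbb R$ is orthogonal to all $D$-juntas. For a tuple of words $p=(p_i)_{i\in I}$, let $\mu[p]$ be the sum of $\mu(v)$ over those $v$ for which every $v_i$ begins with $p_i$. Choose $p$ of minimum total length with $\mu[p]\ne0$. Let $S$ be the set of $i$ for which $p_i$ is nonempty. Orthogonality gives $|S|>D$.

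For $i\in S$, let $\sigma_i$ be $p_i$ without its last letter. For a tuple of letters $b=(b_i)_{i\in S}$, let $p^b$ have entries $\sigma_i\circ b_i$ on $S$ and empty entries elsewhere. Summing $\mu[p^b]$ over one letter $b_i$ gives the value of $\mu[\cdot]$ at a shorter tuple, which is zero. Hence $W=\{b:\mu[p^b]\ne0\}$ is a pseudo-cube.

In (a), $W\subseteq V_S$, as required. In (b), $W=\Sigma^S$. So for each $b\in\Sigma^S$, some $f\in\mathcal F$ satisfies $f(x\circ\sigma_x)=b_x$ for all $x\in S$. These $|S|>d$ strings are therefore distinct and shattered, a contradiction. ∎

**Lemma 11.** If $W\subseteq A^I$ is a pseudo-cube of dimension $u$ and $S\subseteq I$, then $|W_S|\le2^{|S|-u}|W|$.

*Proof.* Fixing some coordinates to values that occur together in $W$ leaves a pseudo-cube on the other coordinates. Each coordinate of a pseudo-cube takes at least two values. By induction, a pseudo-cube of dimension $t$ has at least $2^t$ points. Thus every point of $W_S$ has at least $2^{u-|S|}$ preimages. ∎

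### A.2 Generalization Bounds

Fix a function $a:\Sigma'\to A$. Let $Z,Z_1,\dots,Z_n$ be i.i.d., each equal either to a blank symbol $\bot$ or to a pair $(x,a(x))$. A partial function $h$ *errs* on such a pair if $h(x)$ is undefined or differs from $a(x)$. It never errs on $\bot$. Let $L(h)$ be the probability that $h$ errs on $Z$.

**Lemma 12.** Let $\mathcal H_1\subseteq\dots\subseteq\mathcal H_J$ be nonempty classes of partial functions, each of finite degree. There is a deterministic learner, depending only on these classes, that outputs a total function $\hat h$ satisfying, with probability at least $1-\delta$,
$$L(\hat h)\lesssim\inf_{j,\ h\in\mathcal H_j}\Big[L(h)+\frac{\deg\mathcal H_j+\lambda}{n}\Big].$$

This tool combines known techniques. It uses one-inclusion prediction (Haussler et al., 1994) on the full label space (Long, 1999), with point-dependent capacities as in Mathiasen et al. (2026). The basis count follows Pabbaraju (2026), and the martingale argument follows Aden-Ali et al. (2023).

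*Proof.* For an integer $s\ge1$, let $\mathcal H^{(s)}$ be the largest of the classes whose degree is at most $s$. If there is none, let it consist of the nowhere defined function.

For a finite set $I$ of prompts, let $V^s(I)$ be the set of $v\in A^I$ that agree with some member of $\mathcal H^{(s)}$ at all but at most $s$ points. These sets increase with $s$ and eventually equal $A^I$. Let $\operatorname{lev}(v)$ be the least $s$ with $v\in V^s(I)$. Restricting $v$ to fewer prompts cannot increase its level.

*Step 1: $\deg V^s(I)\le13s$.* By Lemma 10(a), it suffices to bound the dimension $u$ of a pseudo-cube $W\subseteq V^s(I)$, for arbitrary $I$. Assume $u\ge s$. The sets
$$W^E=\{w\in W:\ w|_{I\setminus E}\in\mathcal H^{(s)}|_{I\setminus E}\},\qquad |E|\le s,$$
cover $W$.

The indicator of a point of $W^E$ is an indicator on the coordinates $E$ times an indicator on $I\setminus E$. The second factor is a linear combination of $s$-juntas. So the functions on $W^E$ are spanned by functions of the coordinates $E\cup S$ with $|S|\le s$. Lemma 11 gives
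$$|W|\le\sum_{|E|\le s}\ \sum_{|S|\le s}|W_{E\cup S}|\le(eu/s)^{2s}\,2^{2s-u}\,|W|.$$
Thus $t=u/s$ satisfies $t\le2\log_2(2et)$, which forces $t<13$.

*Step 2: assigning lines.* A *line in direction $i$* is specified by fixing all coordinates of $A^I$ except $i$. We show that each line can be assigned to one of its points so that every $v$ receives all but at most $13\operatorname{lev}(v)$ of its $|I|$ lines.

Let $U\subseteq A^I$. Build a basis for the functions on $U$ by treating $U\cap V^1(I),\ U\cap V^2(I),\dots$ in order. Juntas that are linearly independent on one set remain independent on the next. By Step 1, at stage $s$ we can complete them to a basis by adding $13s$-juntas, one for each point of level $s$. The numbers of coordinates used by the final basis functions therefore sum to at most $13\sum_{v\in U}\operatorname{lev}(v)$.

At most $|U_{I\setminus\{i\}}|$ basis functions avoid coordinate $i$, so at least $|U|-|U_{I\setminus\{i\}}|$ use it. Summing over $i$ gives
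$$\sum_{i\in I}|U_{I\setminus\{i\}}|\ \ge\ \sum_{v\in U}\big(|I|-13\operatorname{lev}(v)\big).$$
The left side counts the lines that meet $U$. Apply Hall's theorem with $|I|-13\operatorname{lev}(v)$ copies of each $v$ for which this number is positive, and assign any remaining lines arbitrarily. Fix one such assignment for every finite $I$.

*Step 3: the learner.* Given a sample and a prompt $x$, predict the observed label if $x$ occurs in the sample. Otherwise, let $I$ consist of $x$ and the prompts in the sample. The observed labels specify a line in direction $x$. Predict the $x$-coordinate of the point to which that line is assigned. This rule does not depend on the order of the sample.

Let $h_t$ be the rule trained on $Z_1,\dots,Z_{t-1}$. Output the plurality vote $\hat h$ of the $h_t$ with $n/2<t\le n$, with fixed tie breaking. All sums over $t$ below have this range.

*Step 4: the risk.* Let $B$ be the level of the restriction of $a$ to the prompts of the whole sample. Consider leave-one-out prediction on $Z_1,\dots,Z_t$. A mistake requires a prompt that occurs once and whose line is not assigned to the true label vector. So there are at most $13B$ mistakes.

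Let $\xi_t$ indicate that $h_t$ errs on $Z_t$. Let $\mathcal G_t$ be generated by the multiset $\{Z_1,\dots,Z_t\}$ and by $Z_{t+1},\dots,Z_n$. Both $B$ and the $\xi_{t'}$ with $t'>t$ are $\mathcal G_t$-measurable. Exchangeability gives $\mathbb E[\xi_t|\mathcal G_t]\le13B/t$, so $\mathbb E[e^{\xi_t}|\mathcal G_t]\le e^{23B/t}$. Since $\sum_t1/t\le1$, conditioning successively in increasing order of $t$ gives
$$\mathbb E\exp\Big(\sum_t\xi_t-23B\Big)\le1.$$

We also have $\mathbb E[e^{-\xi_t}|Z_1,\dots,Z_{t-1}]\le e^{-L(h_t)/2}$, and hence
$$\mathbb E\exp\Big(\frac12\sum_tL(h_t)-\sum_t\xi_t\Big)\le1.$$

Whenever the plurality errs, at least half of the voters err. By Markov's inequality, with probability at least $1-2\delta/3$,
$$L(\hat h)\le\frac4n\sum_tL(h_t)\le\frac8n\big(23B+2\log(3/\delta)\big).$$

Finally, fix $j$ and $h\in\mathcal H_j$ within a factor two of the infimum. If $h$ errs on $X$ sample entries, then $B\le1+\deg\mathcal H_j+X$. By (2), $X\le2nL(h)+\log(3/\delta)$ with probability at least $1-\delta/3$. ∎

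## B BoN PROOFS

### B.1 Upper Bounds

An answer predictor $\hat h$ defines the verifier $\hat r(x,y)=\mathbf 1\{\phi(y)=\hat h(x)\}$. If $\hat h(x)=a_*(x)$, BoN fails at $x$ only when no candidate is correct. Thus
$$\mathcal E_N(\hat r)\le(1-\alpha)^N+P_X(\hat h\ne a_*).\tag{4}$$

Define $h_{f,K}(x)=\phi(f^{\rm AR}(x))$ when $\operatorname{rk}(x,f^{\rm AR}(x))\le K$, and leave it undefined otherwise. Let
$$\mathcal H_K=\{h_{f,K'}:f\in\mathcal F,\ 1\le K'\le K\}.$$
These classes are nested.

**Lemma 13.** $\deg\mathcal H_K\le6d\log_2(2K)$.

*Proof.* By Lemma 10(a), it suffices to bound the dimension $u$ of a pseudo-cube $W\subseteq\mathcal H_K|_I$. Assume $u\ge d$.

For each $w\in W$, choose one vector in $\mathcal F^{\rm AR}|_I$ whose answers are $w$ and whose traces all have rank at most $K$. Let $V$ be the set of chosen vectors. Then $|V|=|W|$, and $\deg V\le d$ by Lemma 10(b).

For a given prompt and answer, at most $K$ responses have rank at most $K$. Indeed, the least probable of them has rank at least their number. Hence $|V_S|\le K^{|S|}|W_S|$. By (3) and Lemma 11,
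$$|W|=|V|\le\sum_{|S|\le d}K^{|S|}|W_S|\le(eu/d)^d\,(2K)^d\,2^{-u}\,|W|.$$
Cancel $|W|$ and put $t=u/d$. Then $t\le\log_2(2K)+\log_2(et)$. By (1),
$$t\le2\log_2(2K)+4\le6\log_2(2K).\qquad∎$$

**Proof of Theorem 3.** If $|A|=2$, any reward determines $a_*(x_i)$, and we set $Z_i=(x_i,a_*(x_i))$. Otherwise, set $Z_i=(x_i,\phi(y_{ij}))$ if some $y_{ij}$ has reward one, and set $Z_i=\bot$ if none does.

The $Z_i$ are i.i.d. and correctly labeled, and a prompt $x$ is retained with probability $q(x)$. Therefore
$$L(h_{f,K})=\eta(f,K),\qquad L(\hat h)\ge q\,P_X(\hat h\ne a_*).$$
Apply Lemma 12 to $\mathcal H_1\subseteq\dots\subseteq\mathcal H_{K_\phi}$, and then use Lemma 13 and (4). Values $K>K_\phi$ do not lower the infimum.

With draws only, use the single class $\{\phi\circ f^{\rm AR}:f\in\mathcal F\}\subseteq\mathcal H_{K_\phi}$, which does not depend on $\pi_0$. ∎

**Proof of Corollary 4.** The function $t\mapsto(1-(1-t)^m)/t$ is nonincreasing. So $q(x)/q\le P_0(x)/\alpha$, and this also holds when $|A|=2$.

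If $f$ has the wrong answer at $x$, then $r_f$ rejects all correct responses, which have mass $P_0(x)$. Hence $\inf_f\eta(f,K_\phi)/q\le\kappa/\alpha$. Apply Theorem 3. ∎

**Proof of Theorem 6.** The proof trains on the mistakes of an earlier predictor, as in Schapire (1990). It also runs a learner on all candidate labelings, as in Hopkins et al. (2022).

The bound is trivial for $n<3$. Otherwise, take three disjoint parts of the data with $\lfloor n/3\rfloor$ prompts each. Keep only the first $m'=\min\{m,\lceil1/\beta\rceil\}$ draws for each prompt, and put
$$\gamma=1-(1-\beta)^{m'}\ge\tfrac12\min\{1,m\beta\}.$$
The rewards reveal $a_*$ on every training prompt. We use four probability bounds, each with failure probability $\delta/4$.

*Step 1: fit the answers.* Apply Lemma 12 to the first part, with the class $\{\phi\circ f^{\rm AR}:f\in\mathcal F\}$. Its degree is at most $6dT$ by Lemma 13. We obtain a predictor $h_0$ whose error region $\Delta=\{x:h_0(x)\ne a_*(x)\}$ satisfies
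$$P_X(\Delta)\lesssim(dT+\lambda)/n.\tag{5}$$
Condition on a first part for which (5) holds.

*Step 2: enumerate on the mistakes.* Let $M$ be the set of indices $i$ in the second part with $x_i\in\Delta$. The learner can identify $M$. By (2) and (5), $|M|\lesssim dT+\lambda$.

For $f\in\mathcal F$, define a sample $\mathcal S_f$ indexed by the second part. Its $i$th entry is $(x_i,f^{\rm AR}(x_i))$ if $i\in M$ and $f^{\rm AR}(x_i)\in\{y_{i1},\dots,y_{im'}\}$. Otherwise the entry is $\bot$.

Run the learner of Lemma 12 for the class $\mathcal F^{\rm AR}$ on each $\mathcal S_f$. Let $Q$ be the set of resulting maps $\Sigma'\to\Sigma^T$.

Whether $f^{\rm AR}(x)=y$ is determined by the values of $f$ on the $T$ strings $x\circ y_1\cdots y_{t-1}$. So $\mathcal S_f$ is determined by the values of $f$ on a fixed set of at most $|M|m'T$ strings. Sauer's lemma gives
$$\log|Q|\le d\log\big(e(1+|M|m'T/d)\big)\lesssim d\log(2m'T)+\lambda,\tag{6}$$
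where we used $d\log(1+\lambda/d)\le\lambda$.

Given the first part, the entries of $\mathcal S_{f_*}$ are i.i.d. and labeled by $z_*$. A prompt in $\Delta$ is retained with probability at least $\gamma$. By Lemmas 10(b) and 12, the corresponding output $\hat z\in Q$ satisfies
$$P_X\big(\Delta\cap\{\hat z\ne z_*\}\big)\lesssim\frac{d+\lambda}{\gamma n}.\tag{7}$$
Now also condition on a second part for which (6) and (7) hold.

*Step 3: learn where to override.* For $z\in Q$ and $f\in\mathcal F$, put
$$g_{z,f}(x)=\begin{cases}\phi(z(x))&\text{if }f^{\rm AR}(x)=z(x),\\ h_0(x)&\text{otherwise.}\end{cases}$$
Let $G$ be the class of these binary functions. The function $g_{\hat z,f_*}$ errs only on the set in (7).

Suppose $G$ shatters $u\ge d$ prompts. For fixed $z$, the restriction of $g_{z,f}$ to these prompts is determined by the values of $f$ on at most $uT$ strings. Hence $2^u\le|Q|(euT/d)^d$. By (1) and (6),
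$$u\le2\log_2|Q|+2d\log_2T+4d\lesssim d\log(2m'T)+\lambda.$$
By Lemma 10(a), the same bound holds for $\deg G$.

Apply Lemma 12 to $G$ and the third part, labeled by $a_*$. Its output satisfies
$$P_X(\hat h\ne a_*)\lesssim\frac{d+\lambda}{\gamma n}+\frac{d\log(2m'T)+\lambda}{n}\lesssim\frac1n\Big[\lambda+d\log\frac{2T}\beta+\frac{d+\lambda}{m\beta}\Big].\tag{8}$$
The learner uses $h_0$ or $\hat h$ according to which of the bounds (5) and (8) is smaller. Inequality (4) completes the proof. ∎

**Proof of Proposition 9.** We use the binary case of Theorem 1 of Altabaa et al. (2026). Given $n\ge4$ i.i.d. traces of a member of a next token class of VC dimension at most $D$, their learner returns a pointwise majority vote of members of the class. With probability at least $1-\delta$, the trace of this vote on a new prompt is wrong with probability $O((D+\log(1/\delta))/n)$, whatever the trace length.

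Encode $(x,y_1,\dots,y_m)$ as one prompt, using a prefix-free code. For $r\in\mathcal R$, define a next token predictor that outputs $r(x,y_{j+1})$ on this prompt followed by any $j<m$ bits, and outputs zero on all other strings. This is the multi-instance encoding of Li (2026). The resulting class has VC dimension at most $D$, and its traces of length $m$ are the reward vectors.

The cited theorem therefore gives a majority vote $\hat r$ of members of $\mathcal R$ with
$$\mathbb E_x\big[1-(1-b(x))^m\big]\lesssim(D+\lambda)/n,$$
where $b(x)$ is the $\pi_0(\cdot|x)$-mass of the responses that $\hat r$ mislabels.

The candidates are exchangeable, so we may assume that BoN returns the first maximizer. Consider the first candidate that is correct or mislabeled. If it exists and is not mislabeled, BoN returns it and succeeds. The failure probability at $x$ is therefore at most $(1-\alpha)^N+\min\{1,b(x)/\alpha\}$.

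The function $t\mapsto1-(1-t)^m$ is increasing and concave, so
$$\min\Big\{1,\frac{b(x)}\alpha\Big\}\le\frac{1-(1-b(x))^m}{1-(1-\alpha)^m}.$$
Averaging over $x$ proves the claim. For $n<4$ the bound is trivial. ∎

### B.2 Lower Bounds

**The class.** Fix $1\le k\le T-\ell+1$. Take distinct prompts of equal length: an anchor $x_0$, and hard prompts $x_{g,i}$ for $g\in[d]$ and $i\in[k]$. We call $g$ the group of $x_{g,i}$.

For $\theta=(\theta_1,\dots,\theta_d)\in(\Sigma^k)^d$ and a word $\sigma$ with $|\sigma|<k$, let
$$\tau_g(\sigma)=\mathbf 1\{\theta_g\ge\sigma\circ1\circ0^{k-|\sigma|-1}\},$$
where the order is lexicographic. If $\sigma$ is a prefix of $\theta_g$, this is the next bit of $\theta_g$. Define
$$f_\theta(x_{g,i}\circ\sigma)=\begin{cases}\tau_g(\sigma)&\text{if }|\sigma|<i-1,\\ \tau_g(\sigma_1\cdots\sigma_{i-1})&\text{if }|\sigma|=T-1,\end{cases}$$
and let $f_\theta$ be zero on all other strings. Then
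$$f_\theta^{\rm AR}(x_{g,i})=\theta_{g,1}\cdots\theta_{g,i-1}\circ0^{T-i}\circ\theta_{g,i},\qquad f_\theta^{\rm AR}(x_0)=0^T.$$
The answer at $x_{g,i}$ is $0^{\ell-1}\circ\theta_{g,i}$.

On each string, $f_\theta$ is either constant in $\theta$ or a nondecreasing function of a single $\theta_g$. So a shattered set contains at most one string per group. The $d$ strings $x_{g,1}\circ0^{T-1}$ are shattered. Hence $\mathcal F=\{f_\theta\}$ has VC dimension exactly $d$.

**The distribution.** For a parameter $p\le1/2$, give each hard prompt mass $p/(dk)$ and give the anchor mass $1-p$. At the anchor, the base model returns $0^T$ with probability $\alpha$ and $1^T$ otherwise. The anchor then contributes at least $(1-\alpha)^N/2$ to the risk of every verifier.

Draw $\theta$ uniformly. In each construction below, the data and the verifier are functions of $\theta$ and of a random seed $\omega$ independent of $\theta$. The seed also determines a set of *hidden* hard prompts, with the following property. If $x_{g,i}$ is hidden, then flipping $\theta_{g,i}$ changes neither the learner's input nor $\pi_0(\cdot|x_{g,i})$.

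**Lemma 14.** Let $\Omega$ be an event determined by $\omega$, with $\Pr(\Omega)\ge7\delta$. Suppose that, given $\Omega$, each hard prompt is hidden with probability at least $3/4$. Then for some $\theta$, with probability greater than $\delta$,
$$\mathcal E_N(\hat r)\ge(1-\alpha)^N/2+p/4.$$

*Proof.* Let $X\in[0,p]$ be the contribution of the hard prompts to the risk. Fix $\omega$. At a hidden prompt $x_{g,i}$, flipping $\theta_{g,i}$ changes the correct answer and preserves the distribution of the BoN output. So the failure probability there, averaged over $\theta$, is at least $1/2$.

It follows that $\mathbb E[X|\Omega]\ge3p/8$, and hence $\Pr(X\ge p/4\,|\,\Omega)\ge1/6$. Thus $\Pr(X\ge p/4)\ge7\delta/6$ on average over $\theta$, and so for some $\theta$. ∎

Put $\lambda'=\log(1/(7\delta))$. For $\delta\le1/14$ we have $\lambda'\ge\lambda/5$. We also use $1-t\ge e^{-2t}$ for $0\le t\le1/2$.

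**Proof of Theorem 5.** Take $k=1+\lfloor\log_2K\rfloor$, so that $k\asymp\log(2K)$ and $k\le T-\ell+1$. Let $\nu=1$ if $\ell=1$, and let $\nu=2\alpha$ otherwise.

At $x_{g,i}$, with probability $\nu$ the base model makes an *informative* draw, which is uniform on
$$\{\sigma\circ0^{T-i}\circ b:\ \sigma\in\Sigma^{i-1},\ b\in\Sigma\}.$$
Otherwise it returns $1^T$, whose answer is never correct when $\ell\ge2$. This model does not depend on $\theta$. At $x_{g,i}$, every target has $P_0=\nu/2\ge\alpha$ and rank $2^{i-1}\le K$. At the anchor, $P_0=\alpha$ and the rank is one.

The seed consists of the prompts, the draws and the learner's coins. Call a hard prompt hidden if it receives no informative draw in training. One visit to a hard prompt yields an informative draw with probability $q'=1-(1-\nu)^m\le2q$. We apply Lemma 14 in two ways.

1. Let $p=\min\{1/2,\,dk/(8nq)\}$, and let $\Omega$ be the sure event. A given hard prompt fails to be hidden with probability at most $npq'/(dk)\le1/4$.
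2. Let $p=\min\{1/2,\,\lambda'/(4nq)\}$, and let $\Omega$ be the event that all hard prompts are hidden. Then $\Pr(\Omega)=(1-pq')^n\ge e^{-4npq}\ge7\delta$.

The larger choice satisfies $p\gtrsim\min\{1,(d\log(2K)+\lambda)/(nq)\}$. ∎

**Proof of Theorem 7.** First use the preceding construction with $\ell=1$ and $k=\min\{T,\lfloor\log_2(1/\beta)\rfloor\}$. The target's trace has probability at least $2^{-k}\ge\beta$ at each hard prompt, and probability $\alpha\ge\beta$ at the anchor. Lemma 14 thus applies with
$$p\gtrsim\min\Big\{1,\ \frac{\lambda+d\min\{T,\log(1/\beta)\}}n\Big\}.\tag{9}$$

For the remaining terms, take $k=T$ and let the base model depend on $\theta$. At $x_{g,i}$, it draws a fair bit $b$. Independently, with probability $2\beta$, it *leaks* and returns
$$\theta_{g,1}\cdots\theta_{g,i-1}\circ0^{T-i}\circ b.$$
Otherwise it returns $0^{T-1}\circ b$. At every hard prompt, $P_0=1/2\ge\alpha$ and the target's trace has probability at least $\beta$.

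The seed consists of the prompts, the bits $b$, the leak indicators and the learner's coins. Call $x_{g,i}$ hidden if it is not a training prompt and no leak occurs in group $g$. In that case the data do not depend on $\theta_{g,i}$. The distribution $\pi_0(\cdot|x_{g,i})$ never depends on $\theta_{g,i}$. So hidden prompts have the required property for a draws-only learner.

A given hard prompt fails to be hidden with probability at most $(np/d)(1/T+2m\beta)$. Lemma 14 therefore applies to the sure event with
$$p=\min\Big\{\frac12,\ \frac{d}{4n(1/T+2m\beta)}\Big\}.\tag{10}$$

Finally, take
$$p=\min\Big\{\frac12,\ \frac{dT}{4n},\ \frac{\lambda'}{4nm\beta}\Big\},\tag{11}$$
and let $\Omega$ be the event that no leak occurs. Put $\rho=1-(1-2\beta)^m\le2m\beta$. Then
$$\Pr(\Omega)=(1-p\rho)^n\ge e^{-4npm\beta}\ge7\delta.$$
Given $\Omega$, each training prompt equals $x_{g,i}$ with probability
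$$\frac p{dT}\cdot\frac{1-\rho}{1-p\rho}\le\frac p{dT}.$$
So $x_{g,i}$ is hidden with conditional probability at least $3/4$, and Lemma 14 applies again.

Choose the construction with the largest $p$ among (9), (10) and (11). The map $t\mapsto\min\{s,t\}$ is subadditive on $[0,\infty)$ for each $s\ge0$, so this choice satisfies
$$p\gtrsim\min\Big\{1,\ \frac1n\Big(\lambda+\min\Big\{dT,\ d\log\frac1\beta+\frac{d+\lambda}{m\beta}\Big\}\Big)\Big\}.\qquad∎$$

**Proof of Proposition 8.** Use the class and prompt distribution above, with $\ell=1$, $k=T$ and $p=\min\{1/2,\,dT/(4n)\}$. Let the target be $\theta=0$. At every prompt, let $\pi_0$ be uniform on $\{0^T,\ 0^{T-1}\circ1\}$. Then $K=1$ and $\alpha=\beta=1/2$.

The empirical risk minimizers are exactly the $r_{f_\theta}$ for which $\theta_{g,i}=0$ at every sampled $x_{g,i}$. Each hard prompt is unsampled with probability at least $3/4$. Uniform tie breaking then selects the wrong bit there with probability $1/2$. When it does, BoN returns a wrong answer with probability $1-2^{-N}\ge1/2$. The expected risk is therefore at least $3p/16$. ∎
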